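# A Short Proof of the Network Formulation for Mixed-Integer Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $MIX^{2TU}=\{x: Ax\ge b;\ x_i \text{ integer},\ i\in I\}$, where $b$ is rational and $A$ is totally unimodular with at most two nonzeros in each row. Given a complete list of fractional parts for this set, Conforti, Di Summa, Eisenbrand and Wolsey express its convex hull as a linear image of a dual network polyhedron with integral right-hand side. We give a short proof of their theorem, with the same inequalities and hypotheses.

The additional variables attached to each coordinate are read as the values of one monotone step function. Cutting all these functions at a common level yields a feasible mixed-integer point, and averaging over the levels recovers the original point. The proof needs no Chvátal–Gomory rounding, no case analysis on fractional parts and no integrality theorem.

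## 1 Introduction

This note concerns the mixed-integer set
$$MIX^{2TU}=\{x\in\mathbb R^n: Ax\ge b;\ x_i \text{ integer},\ i\in I\},$$
where $b$ is rational and $A$ is a totally unimodular (TU) matrix with at most two nonzeros in each row. The mixing set and several lot-sizing models can be put in this form.

The main theorem of Conforti, Di Summa, Eisenbrand and Wolsey [2, Theorems 5 and 7] is an extended formulation for such sets. After sign changes, the constraints become bounds on variables and on their differences. For any finite list $\mathcal F$ of fractional parts, an explicit dual network system then describes the convex hull of the feasible points whose fractional parts lie in $\mathcal F$. If $\mathcal F$ is *complete*, the system describes the convex hull of all feasible points. For a hull with vertices, completeness means that $\mathcal F$ contains every fractional part occurring at a vertex.

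The proof in [2] encodes fractional parts by binary variables and applies a unimodular change of variables. It derives two families of inequalities by Chvátal–Gomory rounding, and shows separately that their integer solutions satisfy the original constraints. It then invokes the Hoffman–Kruskal theorem and passes to a face to handle the integer variables.

We replace these steps by the inversion of a monotone function. The additional variables for $x_i$ define a step function $g_i$, and both families of inequalities for $x_i-x_j\ge l_{ij}$ say that $g_i(s+l_{ij})\ge g_j(s)$. It is then immediate that the points $x^\theta$ with coordinates $x_i^\theta=\max\{s:g_i(s)\ge\theta\}$, $0<\theta\le1$, are feasible. Their average is $x$, as one sees by integrating
$$\lfloor x_i^\theta-s\rfloor=\lfloor g_i(s)-\theta\rfloor$$
over the unit square.

The closest work besides [2] is Di Summa's thesis [5], and the papers of Conforti, Gerards and Zambelli [3] and Conforti, Wolsey and Zambelli [4], which project the formulation onto the original space. As we recall it, [4] works with equally spaced lists and reads the additional variables as rounded translates of $x_i$; we claim no novelty for that reading. Rounding at a common threshold is an established way to prove integrality, see Bertsimas, Teo and Vohra [1] and, for integral difference constraints, Murota [9]. Threshold variables for monotone two-variable inequalities appear in Hochbaum and Naor [7]. Our points $x^\theta$ are a periodic version of the quantile coupling of probability theory. The contribution here is to show that this one construction proves both the correctness and the tightness of the formulation, for an arbitrary list.

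Two recent papers study these sets through discrete convexity. Yu and Küçükyavuz [11] treat the convex hulls of mixing and continuous mixing sets. Zambelli [12] optimizes over $MIX^{2TU}$ in strongly polynomial time, without reproving the formulation.

Section 2 states the formulation. Section 3 proves it for an arbitrary list, and Section 4 treats complete lists. Section 5 gives an example and Section 6 some final remarks.

## 2 Dual network systems

A *dual network matrix* is a $0,\pm1$ matrix in which every row has at most one $+1$ and at most one $-1$. The following classical fact is used only for the sign changes in Corollary 5.

**Theorem 1** (Heller and Tompkins [6]) *A TU matrix with at most two nonzeros in each row becomes a dual network matrix when suitable columns are multiplied by $-1$.*

Let $N=\{1,\dots,n\}$ and let $I\subseteq N$, possibly empty. Let $X$ be the set of all $x\in\mathbb R^n$ with $x_i$ integer for $i\in I$ and
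$$x_i-x_j\ge l_{ij}\ \ ((i,j)\in N^e),\qquad x_i\ge l_i\ \ (i\in N^l),\qquad x_i\le u_i\ \ (i\in N^u).\tag{1}$$

Write $f(s)=s-\lfloor s\rfloor$. A *list* is a nonempty set $\mathcal F=\{f_1,\dots,f_k\}$ with $1>f_1>\dots>f_k\ge0$. As in [2], we take $f_k=0$ whenever $I\neq\emptyset$. Put $K=\{1,\dots,k\}$, $f_0=1$, $f_{k+1}=0$ and
$$X^{\mathcal F}=\{x\in X: f(x_i)\in\mathcal F \text{ for all } i\in N\}.$$

For real $s$, let $\kappa(s)$ be the largest $\ell\in\{0,\dots,k\}$ with $f_\ell\ge f(s)$, and let $\kappa^+(s)$ be the largest with $f_\ell>f(s)$. Define $Q$ as the polyhedron of all $(x,\mu)$ satisfying
$$
\begin{aligned}
&x_i=\textstyle\sum_{\ell=0}^k(f_\ell-f_{\ell+1})\,\mu^i_\ell, && i\in N, &&(2)\\
&\mu^i_0\le\mu^i_1\le\dots\le\mu^i_k=\mu^i_0+1, && i\in N, &&(3)\\
&\mu^i_0=\dots=\mu^i_{k-1}, && i\in I, &&(4)\\
&\mu^i_{\kappa(f_t+l_{ij})}-\mu^j_t\ge\lfloor f_t+l_{ij}\rfloor, && (i,j)\in N^e,\ t\in K, &&(5)\\
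&\mu^i_{\kappa(l_i)}\ge\lfloor l_i\rfloor+1, && i\in N^l, &&(6)\\
&\mu^i_{\kappa^+(u_i)}\le\lfloor u_i\rfloor, && i\in N^u. &&(7)
\end{aligned}
$$
Constraints (3)–(7) have a dual network matrix and an integral right-hand side.

This is exactly the polyhedron called $Q^{\mathcal F}$ in [2] when $I=\emptyset$, and $Q^I$ otherwise. In particular, (5) comprises the families (14) and (15) of [2], because $\lfloor f_t+l_{ij}\rfloor$ equals $\lfloor l_{ij}\rfloor+1$ if $f_t+f(l_{ij})\ge1$ and equals $\lfloor l_{ij}\rfloor$ otherwise.

## 3 The main result

In this section the list is arbitrary and the data may be any real numbers.

### 3.1 Modeling the constraints with staircases

Let $S=\mathcal F+\mathbb Z$. Put $S_i=\mathbb Z$ for $i\in I$ and $S_i=S$ otherwise. Then $S_i\subseteq S$, and $X^{\mathcal F}$ consists of the solutions of (1) with $x_i\in S_i$ for all $i$.

For $T=S$ or $T=\mathbb Z$, a *staircase on $T$* is a nonincreasing function $g:\mathbb R\to\mathbb R$ that satisfies $g(s+1)=g(s)-1$ and is constant on $(a,a']$ whenever $a<a'$ are consecutive points of $T$. The next lemma restates (2)–(7) in this notation.

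**Lemma 2** *A point $(x,\mu)$ lies in $Q$ if and only if there are staircases $g_i$ on $S_i$, $i\in N$, with $\mu^i_\ell=g_i(f_\ell)$ for $0\le\ell\le k$, such that*

(a) $x_i=\int_0^1g_i(s)\,ds$ *for $i\in N$;*

(b) $g_i(s+l_{ij})\ge g_j(s)$ *for $(i,j)\in N^e$ and $s\in S$;*

(c) $g_i(l_i)\ge1$ *for $i\in N^l$;*

(d) $g_i(s)\le0$ *for $i\in N^u$ and $s>u_i$.*

*Proof:* The only candidate for $g_i$ is $g_i(s)=\mu^i_\ell-z$, where $f_\ell+z$ ($\ell\in K$, $z\in\mathbb Z$) is the first point of $S$ at or after $s$. It has $g_i(f_0)=g_i(f_k+1)=\mu^i_k-1$. So (3) says precisely that $\mu^i_0=g_i(f_0)$ and that $g_i$ is nonincreasing, hence a staircase on $S$.

Assume (3). Then $g_i=\mu^i_\ell$ on $(f_{\ell+1},f_\ell]$ for $0\le\ell\le k$, and $g_i(0)=\mu^i_k$. Thus (2) is (a), and (4) says that $g_i$ is constant on $(0,1]$, that is, a staircase on $\mathbb Z$. Moreover,
$$g_i(s)=\mu^i_{\kappa(s)}-\lfloor s\rfloor\qquad\text{for all } s\in\mathbb R.$$
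By this formula, (5) is (b) at $s=f_t$, (6) is (c), and (7) is (d) for $s$ slightly larger than $u_i$. Integer translation extends (b) to all of $S$, and monotonicity extends (d) to all $s>u_i$. □

### 3.2 Exactness of the extended formulation

As a function of $s$, $\lfloor a-s\rfloor$ equals $\lfloor a\rfloor$ on $(0,f(a)]$ and $\lfloor a\rfloor-1$ on $(f(a),1]$. This gives the continuous form of Hermite's identity:
$$\int_0^1\lfloor a-s\rfloor\,ds=a-1\qquad\text{for all } a\in\mathbb R.\tag{8}$$

**Theorem 3** *The projection of $Q$ onto the $x$-space is $\operatorname{conv}(X^{\mathcal F})$.*

*Proof:* Given $x\in X^{\mathcal F}$, put $g_i(s)=\lfloor x_i-s\rfloor+1$. This is a staircase on $S_i$, since $x_i+\mathbb Z\subseteq S_i$. Condition (a) is (8), and (b)–(d) follow from (1) because the floor function is monotone. Hence the projection contains $X^{\mathcal F}$, and so it contains $\operatorname{conv}(X^{\mathcal F})$.

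Conversely, let $(x,\mu)\in Q$, with staircases $g_i$. For $0<\theta\le1$ define
$$x^\theta_i=\max\{s: g_i(s)\ge\theta\}.$$
The maximum exists and lies in $S_i$, because $g_i$ decreases from $+\infty$ to $-\infty$ and each of its steps contains its right endpoint, which is in $S_i$. By monotonicity,
$$x_i^\theta\ge s\iff g_i(s)\ge\theta.\tag{9}$$

*The point $x^\theta$ lies in $X^{\mathcal F}$.* We check the three kinds of constraints in (1).

- By (b), $g_i(x^\theta_j+l_{ij})\ge g_j(x_j^\theta)\ge\theta$, so $x_i^\theta\ge x^\theta_j+l_{ij}$.
- By (c), $g_i(l_i)\ge1\ge\theta$, so $x^\theta_i\ge l_i$.
- Since $g_i(x_i^\theta)\ge\theta>0$, (d) gives $x_i^\theta\le u_i$.

*The points $x^\theta$ average to $x$.* For every integer $z$, (9) gives
$$x_i^\theta-s\ge z\iff g_i(s+z)\ge\theta\iff g_i(s)-\theta\ge z.$$
Therefore
$$\lfloor x_i^\theta-s\rfloor=\lfloor g_i(s)-\theta\rfloor.\tag{10}$$
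Taking $s=0$ shows that $x_i^\theta$ is bounded for $0<\theta\le1$. It is also monotone in $\theta$ with values in $S_i$, so it is a step function with finitely many values. Now integrate (10) over $0<s,\theta\le1$, the left side first in $s$ and the right side first in $\theta$. By (8) and (a),
$$\int_0^1x_i^\theta\,d\theta=\int_0^1g_i(s)\,ds=x_i .$$
Thus $x$ is a convex combination of the finitely many points $x^\theta\in X^{\mathcal F}$. □

For $I=\emptyset$ this is Theorem 5 of [2]. The integrality of the additional variables, which is also shown in [2], comes from the same identity.

**Observation 1** *$Q$ is the convex hull of its points with integral $\mu$.*

Indeed, the first part of the proof lifts $x^\theta$ to a point of $Q$ with additional coordinates $\lfloor x^\theta_i-f_\ell\rfloor+1$. By (10) these integers equal $\lfloor\mu^i_\ell-\theta\rfloor+1$, and by (8) their average over $\theta$ is $\mu^i_\ell$.

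## 4 An extended formulation from a complete list

Assume from now on that the right-hand sides are rational. We use two standard facts about polyhedra.

- The convex hull of the mixed-integer solutions of a rational linear system is a polyhedron (Meyer [8]).
- A nonempty polyhedron is the sum of its recession cone and the convex hull of any set consisting of one point from each minimal face [10, Chapter 8].

Following [2], a list $\mathcal F$ is *complete* for a mixed-integer set if each minimal face of its convex hull contains a point of the set with all fractional parts in $\mathcal F$. The next statement is Theorem 7 of [2]. Its proof is a shortened form of the recession argument used there.

**Theorem 4** *If the data in (1) are rational and $\mathcal F$ is complete for $X$, then the projection of $Q$ onto the $x$-space is $\operatorname{conv}(X)$.*

*Proof:* By Theorem 3 the projection is $\operatorname{conv}(X^{\mathcal F})\subseteq\operatorname{conv}(X)$. Conversely, let $x\in\operatorname{conv}(X)$. By completeness, $x=v+r$ with $v\in\operatorname{conv}(X^{\mathcal F})$ and $r$ in the recession cone of $\operatorname{conv}(X)$. In particular, $r$ satisfies (1) with zero right-hand sides.

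Choose $\mu$ with $(v,\mu)\in Q$, and add $r_i$ to $v_i$ and to every $\mu^i_\ell$. This preserves (2), whose coefficients sum to $1$, and it clearly preserves (3) and (4). It preserves (5), (6) and (7) because $r_i-r_j\ge0$, $r_i\ge0$ and $r_i\le0$ for the respective indices. Hence $x$ lies in the projection. □

**Corollary 5** *Let $A$ be an $m\times n$ TU matrix with at most two nonzeros in each row, and let $b$ be rational. Let $\mathcal F\ni0$ be a complete list of length $k$ for $MIX^{2TU}$. Then $\operatorname{conv}(MIX^{2TU})$ is a linear image of a polyhedron $\{\mu:B\mu\ge d\}$, where $d$ is integral and $B$ is a dual network matrix with at most $2kn$ columns and $O(k(m+n))$ rows.*

*Proof:* A zero row of $A$ is either redundant or makes the set empty, in which case the system $0\ge1$ will do. Among rows with the same left-hand side, keep the strongest. By Theorem 1, changing the signs of some variables now turns $MIX^{2TU}$ into a set $X$ defined by (1). The list $\mathcal F\cup\{f(-\varphi):\varphi\in\mathcal F\}$ is complete for $X$ and has at most $2k-1$ elements. Apply Theorem 4. The system is (3)–(7), and the linear map is (2) followed by the sign changes. □

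## 5 An example

Let $X=\{x\in\mathbb R\times\mathbb Z: x_1-x_2\ge\frac13,\ x_1\ge0\}$ and $\mathcal F=\{\frac13,0\}$. Then $Q$ contains the point
$$x=(\tfrac16,-\tfrac12),\qquad \mu^1=(0,\tfrac12,1),\qquad\mu^2=(-\tfrac12,-\tfrac12,\tfrac12).$$
Since $g_i(f_\ell+z)=\mu^i_\ell-z$, the points in the proof of Theorem 3 are always given by
$$x_i^\theta=\max_{\ell\in K}\big(f_\ell+\lfloor\mu^i_\ell-\theta\rfloor\big).\tag{11}$$
Here $x^\theta=(\frac13,0)$ for $\theta\le\frac12$ and $x^\theta=(0,-1)$ for $\theta>\frac12$. Both points lie in $X$, and $x$ is their midpoint.

## 6 Concluding remarks

The proof of Theorem 3 is constructive. By (11), $x^\theta$ changes only when $\theta$ passes one of the numbers $f(\mu^i_\ell)$, $i\in N$, $\ell\in K$. Sorting these numbers writes $x$ as a convex combination of at most $nk+1$ points of $X^{\mathcal F}$, and these points form a chain in the componentwise order.

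The formulation itself is unchanged, so its size still depends on the length of a complete list, which can be exponential [2, Section 6.1]. Optimization over $MIX^{2TU}$ is now known to be polynomial regardless of that length [12]. Whether $\operatorname{conv}(MIX^{2TU})$ always has an extended formulation of polynomial size, a question raised in [2], is not addressed here.

## References

[1] D. Bertsimas, C. Teo and R. Vohra, *On dependent randomized rounding algorithms*, Operations Research Letters **24** (1999), 105–114.

[2] M. Conforti, M. Di Summa, F. Eisenbrand and L. A. Wolsey, *Network formulations of mixed-integer programs*, Mathematics of Operations Research **34** (2009), 194–209. Numbering refers to the manuscript of June 3, 2008.

[3] M. Conforti, B. Gerards and G. Zambelli, *Mixed-integer vertex covers on bipartite graphs*, Proceedings of IPCO XII, LNCS 4513, Springer, 2007, 324–336.

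[4] M. Conforti, L. A. Wolsey and G. Zambelli, *Projecting an extended formulation for mixed-integer covers on bipartite graphs*, Mathematics of Operations Research **35** (2010), 603–623.

[5] M. Di Summa, *Formulations of mixed-integer sets defined by totally unimodular constraint matrices*, Ph.D. thesis, Università degli Studi di Padova, 2008.

[6] I. Heller and C. B. Tompkins, *An extension of a theorem of Dantzig's*, in Linear Inequalities and Related Systems, Princeton University Press, 1956, 247–254.

[7] D. S. Hochbaum and J. Naor, *Simple and fast algorithms for linear and integer programs with two variables per inequality*, SIAM Journal on Computing **23** (1994), 1179–1192.

[8] R. R. Meyer, *On the existence of optimal solutions to integer and mixed-integer programming problems*, Mathematical Programming **7** (1974), 223–235.

[9] K. Murota, *Discrete Convex Analysis*, SIAM, 2003.

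[10] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.

[11] Q. Yu and S. Küçükyavuz, *Convexification of classes of mixed-integer sets with L$^\natural$-convexity*, arXiv:2511.19754.

[12] G. Zambelli, *Mixed-integer dual network problems are solvable in strongly polynomial time*, arXiv:2611.14045.
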